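# One Network Will Not Do: The Topological Cost of Decoding Graphons from Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching estimates a graphon by fitting a neural network to a vector of motif densities, and every new vector requires a new fit. We ask whether this can be avoided by training a single network that takes the moments as an input. For the $M_k$ connected motifs with at most $k$ nodes, the answer is no for every $k\ge4$, whatever the size of the network. We then determine, almost exactly, how many networks are needed. An ensemble of $M_k+1$ continuous decoders reaches any positive tolerance, while $M_k^{1-o(1)}=2^{(1/2-o(1))k^2}$ decoders are necessary at small tolerances. The obstruction also affects mixup in the moment space. Already for the nine motifs used in practice, there are two stochastic block models whose mixed moments are all realizable, but cannot be tracked by any continuous path of graphons. Finally, the moment-matching loss has spurious local minima on the graphon space itself, and their number can be doubly exponential in $k^2$.

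## 1 Introduction

Large networks are often summarized by the frequencies of their small subgraphs. Graphons turn these summaries into generative models: motif densities are the moments of a graphon, and together they determine it [3, 4]. Ramezanpour et al. [1] build on this fact with MomentNet, which trains an implicit neural representation (INR) to reproduce a given moment vector. Their augmentation scheme, MomentMixup, averages the moment vectors of two classes and passes the result to MomentNet.

In this pipeline, each dataset and each mixing coefficient requires its own training run. It is natural to try to amortize this work, by giving the target moments to the INR as an additional input and training only once. Nothing prevents this for probability measures on an interval. Their moments are linear, so solutions for nearby targets can be averaged into one continuous approximate inverse. Graphon moments are not linear [1, Proposition 1], and it is not clear that solutions for nearby targets can be chosen consistently.

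We show that they cannot, and we measure the extent of the failure. The lower bounds use only continuity, so they apply to every architecture and training procedure. We make three contributions:

1. We show that the number of continuous decoders needed to invert $M_k$ motif densities lies between $2^{-O(k)}M_k=M_k^{1-o(1)}$ and $M_k+1$.
2. For every $k\ge4$, we construct a mixup segment that lies in the interior of the realizable region, and along which the graphon must jump.
3. We deduce that the moment-matching loss has spurious local minima, even for realizable targets and unlimited model capacity.

Section 2 gives the background and states the problem. Section 3 counts decoders, Section 4 treats mixup, and Section 5 treats the loss. Section 6 concludes. All proofs are in the appendices.

## 2 Background, Related Works and Problem Formulation

**Graphons.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We identify graphons at cut distance zero and write $\mathcal W$ for the resulting metric space. A stochastic block model (SBM) is a graphon that is constant on the products of the parts of a finite partition. The *blow-up* of a graph, with given node masses, is the $\{0,1\}$-valued SBM with one part per node. For a simple graph $F$ on $v$ nodes, the homomorphism density and the induced density are

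$$t(F,W)=\int_{[0,1]^v}\prod_{ij\in\mathcal E_F}W(x_i,x_j)\,dx,\qquad t'(F,W)=\int_{[0,1]^v}\prod_{ij\in\mathcal E_F}W(x_i,x_j)\prod_{ij\notin\mathcal E_F}\bigl(1-W(x_i,x_j)\bigr)\,dx.$$

We use the following standard facts [3, 4]. The space $\mathcal W$ is compact. SBMs are dense in it, and so are continuous graphons. A sequence converges to $W$ if and only if all its homomorphism densities converge to those of $W$.

**Moment vectors.** Let $\mathbf m_k(W)$ list the induced densities of all connected graphs with $2$ to $k$ nodes, and let $M_k$ be its length. The experiments in [1] use $k=4$, where $M_4=9$. In general $M_k\sim2^{\binom k2}/k!$ [19].

The homomorphism densities of these graphs are an invertible linear transform of $\mathbf m_k$, and $t$ is multiplicative over components. Hence $\mathbf m_k(W)$ determines the densities of all graphs with at most $k$ nodes. The set of *realizable* vectors, $\mathcal M_k=\mathbf m_k(\mathcal W)\subset\mathbb R^{M_k}$, is compact and has nonempty interior [5].

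A *direct sum* places rescaled graphons $W_i$ on disjoint sets of masses $a_i$ and has no other edges. For connected $F$ with $v\ge2$ nodes, it satisfies

$$t(F,W)=\sum_i a_i^{\,v}\,t(F,W_i),\tag{1}$$

and the same identity holds for $t'$.

**Related works.** The closest earlier phenomenon concerns just two motifs. At a given edge density, the maximizer of the two-star density switches from a quasi-star to a quasi-clique at density $1/2$ [6], and entropy maximizers for this pair have a related transition [7]. The two competing graphons have different triangle densities, however, so this jump is no obstruction once triangles are recorded. We need jumps that are invisible to all motifs up to a given size, and we need many independent ones. To our knowledge, it was not known whether $\mathbf m_k$ has a continuous approximate inverse for any $k\ge4$. Appendix A discusses further work and the origins of our tools.

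**Problem formulation.** A *decoder* is a continuous map $D:\mathcal M_k\to\mathcal W$. For example, any network $f_\theta(\mathbf m,x,y)$ with continuous activations, symmetric in $x,y$ and with values in $[0,1]$, defines a decoder. A decoder does not have to recover the graphon that generated the data. Any graphon with the requested moments is acceptable.

**Problem 1 (Amortized moment matching).** *For $\epsilon\ge0$, let $b_k(\epsilon)$ be the least number of decoders $D_1,\dots,D_b$ such that*

$$\min_{j\le b}\ \|\mathbf m_k(D_j(\mathbf m))-\mathbf m\|\le\epsilon\qquad\text{for all }\mathbf m\in\mathcal M_k.$$

*Determine $b_k=\sup_{\epsilon>0}b_k(\epsilon)$.*

Thus $b_k$ counts the experts in an ensemble whose best member is selected for free. Constant graphons show that $b_2=1$.

## 3 Amortized Moment Matching

### 3.1 Methodology

Our lower bounds come from families of targets that force every matching graphon to make discrete choices.

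**Definition 1.** A *switchboard of size $N$* consists of a continuous map $\gamma:[-1,1]^N\to\mathcal M_k$ and continuous functions $\psi_1,\dots,\psi_N:\mathcal W\to\mathbb R$ such that, whenever $\mathbf m_k(W)=\gamma(\alpha)$:

- **(S1)** $\psi_i(W)\ne0$ for every $i$;
- **(S2)** $\psi_i(W)$ has the sign of $\alpha_i$ if $|\alpha_i|=1$.

A switchboard of size $N$ defeats any $N$ decoders (Lemma 1). We build a large one in two steps.

**Step 1: Hiding one switch.** Let $L>k$ be odd. Motifs with at most $k$ nodes cannot distinguish a blown-up cycle of length $2L$ from two blown-up cycles of length $L$. Now make half of the parts heavier. If heavy and light parts alternate around the long cycle, the moments force the graphon to be bipartite. If the heavy parts form one of the short cycles, the moments force an odd cycle. Both conclusions need only motifs of bounded size, independent of $k$.

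**Step 2: Addressing many switches.** We attach to each switch a different tag graph with $k-O(1)$ nodes. A motif spends almost all its nodes on recognizing the tag, and the rest on inspecting the switch. There are almost as many tags as there are motifs.

### 3.2 Theoretical characterization

**Theorem 1 (Number of decoders).** *There is an absolute constant $C$ such that, for every $k\ge2$,*

$$2^{-Ck}M_k\ \le\ b_k\ \le\ M_k+1.$$

*In particular, $\log_2b_k=k^2/2-k\log_2k+O(k)$.*

The proof is in Appendix B. The upper bound uses nothing about $\mathcal M_k$ except its dimension. In this sense, graphon moments are nearly as hard to invert continuously as any $M_k$ continuous statistics could be.

The positive tolerance in the definition of $b_k$ is essential, as we show in Appendix D.

**Proposition 1.** *For every $k\ge5$, no finite ensemble is exact. That is, $b_k(0)=\infty$.*

## 4 Moment Mixup

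The lower bound in Theorem 1 is informative only for large $k$, and its targets lie on a curved family. MomentMixup uses small motifs and moves along straight segments. A different construction shows that the obstruction is present there too.

**Theorem 2 (Unavoidable jumps).** *For every $k\ge4$ there are SBMs $W_0,W_1$ and a number $\epsilon>0$ such that the vectors $\mathbf m^\lambda=(1-\lambda)\mathbf m_k(W_0)+\lambda\mathbf m_k(W_1)$ have the following properties.*

1. *For every $\lambda\in[0,1]$, the vector $\mathbf m^\lambda$ lies in the interior of $\mathcal M_k$.*
2. *No continuous path $\lambda\mapsto V_\lambda\in\mathcal W$ satisfies $\|\mathbf m_k(V_\lambda)-\mathbf m^\lambda\|\le\epsilon$ for all $\lambda\in[0,1]$.*

*In particular, $b_k\ge2$.*

The path is not required to start at $W_0$ or to end at $W_1$. Both properties survive small perturbations of the two classes, with $\epsilon/2$ in place of $\epsilon$.

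The proof, in Appendix C, uses graphons whose components are complete 3-partite or 4-partite. A small amount of node mass must be spent on additional edges. Spending it on one type of component is more efficient than dividing it between the two, and the better type changes along the segment.

## 5 The Moment-Matching Loss

For a target $\mathbf m$ with positive entries, MomentNet minimizes a Monte Carlo estimate of

$$\mathcal L_{\mathbf m}(W)=\sum_F w_F(\mathbf m)\,\bigl(t'(F,W)-m_F\bigr)^2,$$

where $w_F(\mathbf m)=1/m_F$. We allow any positive weights that depend continuously on the target. A local minimum on $\mathcal W$ is *spurious* if its loss is positive although $\mathbf m$ is realizable.

**Theorem 3 (Spurious minima).** *For every $k\ge4$, there is a realizable target with positive entries whose loss has a spurious local minimum. For all large $k$, there is such a target with at least $2^N-1$ spurious local minima, where $N\ge2^{-Ck}M_k$. These minima lie in different components of one sublevel set.*

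The proof is in Appendix E. These traps belong to the graphon space rather than to a parametrization. Gradient flow on the exact loss cannot leave one, however large the INR is.

## 6 Conclusions

Moment matching cannot be amortized by one continuous model once four-node motifs are included. The number of models it needs is the number of motifs raised to the power $1-o(1)$. The same mechanism forces jumps in moment mixup and creates spurious minima of the loss.

These are worst-case results. Our tolerances come from compactness and may be very small, and we make no claim about how often real data meet the obstruction. We do not know whether $b_3=1$, or whether $b_k$ is within a constant factor of $M_k$.

## A Detailed Related Work

**The moment map.** The study of $\mathcal M_k$ began with [5]. Hatami and Norin [8] showed that slices of such regions can have nowhere differentiable boundaries. Families of graphons that finitely many moments cannot separate appear in [10, 11]. Non-uniqueness alone does not prevent a continuous choice, as the case $k=2$ shows. A lifting property for straight segments of densities enters [9] as a hypothesis. The follow-up [2] to MomentNet clusters graphs by their moments and then mixes graphons directly.

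**Tools.** Counting the continuous branches of an inverse is the idea behind the Schwarz genus [12] and Smale's topological complexity of algorithms [13]. The quantity $b_k$ is an approximate version of it. Lemma 1 and the upper bound in Theorem 1 adapt the classical arguments that compute the covering dimension of a cube.

Forcing structure through vanishing integrals of squares, and marking parts by their degrees, are standard in the theory of finitely forcible graphons [14, 15]. The reduction of density problems to power sums, and the scalloped boundaries that result, are familiar from [16, 20]. Counting sign changes, as in Lemma 6, is classical [17].

## B Proof of Theorem 1

### B.1 Supporting Lemmas

**Lemma 1.** *For every switchboard of size $N$ there is $\rho>0$ such that (S1) and (S2) hold whenever $\|\mathbf m_k(W)-\gamma(\alpha)\|\le\rho$. Moreover, $b_k(\rho/2)\ge N+1$.*

*Proof.* The pairs $(\alpha,W)$ that violate (S1) or (S2) form a compact set. The continuous function $\|\mathbf m_k(W)-\gamma(\alpha)\|$ is positive on it, which gives $\rho$.

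Let $D_1,\dots,D_N$ be decoders, and let $e_i(\alpha)$ be the error of $D_i$ at the target $\gamma(\alpha)$. Choose a continuous $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\rho/2]$ and $0$ on $[\rho,\infty)$. Set

$$G_i(\alpha)=\phi(e_i(\alpha))\,\psi_i\bigl(D_i(\gamma(\alpha))\bigr)+\bigl(1-\phi(e_i(\alpha))\bigr)\,\alpha_i.$$

By (S2), $\alpha_iG_i(\alpha)>0$ whenever $|\alpha_i|=1$. The Poincaré–Miranda theorem [18] states that a continuous map $[-1,1]^N\to\mathbb R^N$ with this property has a zero $\alpha^*$. If $e_i(\alpha^*)\le\rho/2$, then $G_i(\alpha^*)=0$ contradicts (S1). So all $N$ decoders fail at $\gamma(\alpha^*)$. ∎

A *rooted density* is the integral defining $t(F,W)$, with the variables of one node, or of two nonadjacent nodes, left free. A *statistic of cost $q$* is a fixed linear combination of rooted densities that have at most $q$ non-root nodes. For example,

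$$d(x)=\int W(x,z)\,dz,\qquad c(x,y)=\int W(x,z)W(y,z)\,dz,\qquad \Delta(x,y)=d(x)+d(y)-2c(x,y)$$

have cost one. Costs add under products. Integrating out a root $y$, with or without a factor $W(x,y)$, raises the cost by one. The integral of a statistic of cost $q$ is determined by $\mathbf m_{q+2}(W)$.

Since

$$\Delta(x,y)=\int\bigl[W(x,z)(1-W(y,z))+W(y,z)(1-W(x,z))\bigr]dz,$$

we have $\Delta(x,y)=0$ exactly when the rows $W(x,\cdot)$ and $W(y,\cdot)$ are almost everywhere equal and $\{0,1\}$-valued.

**Lemma 2 (Transfer).** *Let $f$ be a vector of statistics of cost $q$ that takes at most $Q$ values on a graphon $U$. Suppose that $\mathbf m_k(W)=\mathbf m_k(U)$ with $k\ge2Qq+2$. Then $f$ has the same distribution on $W$ as on $U$. Moreover, each function of $f$ agrees almost everywhere, on both graphons, with a single statistic of cost $2Qq$.*

*Proof.* Let $v_j$ be the values. The integral of $\prod_j\|f-v_j\|^2$ vanishes on $U$, and hence on $W$. So $f$ takes only these values on $W$, almost everywhere. On both graphons, the indicator of $f=v_i$ equals $\prod_{j\ne i}\|f-v_j\|^2/\|v_i-v_j\|^2$, and its two integrals agree. ∎

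Below, *bounded cost* means cost at most an absolute constant.

Let $L\ge5$ be odd. We use $L$ *heavy* parts of mass $(2+|\alpha|)/(4L)$ and $L$ *light* parts of mass $(2-|\alpha|)/(4L)$.

- For $\alpha\in[-1,0]$, let $U_\alpha$ be the blow-up of $C_{2L}$ in which heavy and light parts alternate.
- For $\alpha\in[0,1]$, let $U_\alpha$ be the blow-up of two disjoint copies of $C_L$, one heavy and one light.

There are thus two versions of $U_0$. They have the same vector $\mathbf m_k$ for every $k<L$. Indeed, a homomorphism to $C_L$ from a connected graph with fewer than $L$ nodes has its image in a path. It therefore has exactly two lifts to the double cover $C_{2L}$.

**Lemma 3 (One switch).** *There is an absolute constant $k_0$ such that $\mathbf m_{k_0}(V)=\mathbf m_{k_0}(U_\alpha)$ implies*

$$t(C_L,V)=0\qquad\text{or}\qquad t(C_L,V)\ge(4L)^{-L}.$$

*The first alternative holds if $\alpha<0$, and the second if $\alpha>0$.*

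*Proof.* On $U_\alpha$, the statistic $\Delta$ is a sum of at most four part masses, so it takes at most 15 values. By Lemma 2, $\mu(x)=|\{y:\Delta(x,y)=0\}|$ has bounded cost. On $U_\alpha$ it is the mass of the part containing $x$. By Lemma 2 again, $\mu$ has the same distribution on $V$.

In particular, $\mu\ge1/(4L)$ almost everywhere. Hence $V$ is a blow-up of a finite graph $G$, possibly with loops, whose node masses are the values of $\mu$. Each closed walk of length $L$ in $G$ contributes at least $(4L)^{-L}$ to $t(C_L,V)$. This proves the dichotomy.

If $\alpha\ne0$, the distribution of $\mu$ shows that $G$ has $L$ heavy and $L$ light nodes. Apply Lemma 2 to the vector consisting of $\mu(x)$ and the masses of the heavy and of the light neighbors of $x$. It has bounded cost and takes two values on $U_\alpha$.

For $\alpha<0$, it follows that every edge of $G$ joins a heavy node to a light node. Thus $t(C_L,V)=0$.

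For $\alpha>0$, every heavy node has exactly two heavy neighbors. A 2-regular bipartite graph has an even number of nodes, so the heavy subgraph is not bipartite. It has an odd closed walk of length at most $L$, and therefore one of length $L$. ∎

**Lemma 4 (Many switches).** *There is an absolute constant $k_1$ such that, for all large $k$ and $r=k-k_1$, there is a switchboard of size $N\ge2^{\binom r2}/(2\,r!)$ with the following additional properties.*

- *(a) All entries of every $\gamma(\alpha)$ are positive.*
- *(b) The conclusion of (S2) holds whenever $\alpha_i\ne0$.*
- *(c) Every sign pattern of $(\psi_1,\dots,\psi_N)$ occurs among the graphons with moments $\gamma(0)$.*

*Proof.* Call an $r$-node graph a *tag* if it is connected, contains a triangle, and has no two nodes with the same neighborhood. A uniformly random graph is a tag with probability $1-o(1)$. We can therefore choose $N\ge2^{\binom r2}/(2\,r!)$ pairwise non-isomorphic tags $H_1,\dots,H_N$. Fix an odd $L>k$.

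**The model.** Partition $[0,1]$ into a set $B$ of mass $0.9$ and sets $A_i,S_i,R_i$ for $i\le N$. Each $S_i$ and each $R_i$ has mass $\beta=1/(30N)$. The masses $a_i=|A_i|$ are positive and pairwise distinct, and they sum to $1/30$.

For $\alpha\in[-1,1]^N$, define $W_\alpha$ outside $B$ as follows:

- $S_i$ carries a copy of $U_{\alpha_i}$;
- $R_i$ carries the blow-up of $H_i$ with equal parts;
- $A_i$ is completely joined to $S_i\cup R_i$;
- there are no other edges.

Let $d_0(x)\le0.1$ be the degree so far. For $y\in B$, set

$$W_\alpha(x,y)=\begin{cases}0,&x\in A_i,\\ (0.2-d_0(x))/0.9,&x\in S_i,\\ (0.3-d_0(x))/0.9,&x\in R_i,\\ 1/2,&x\in B.\end{cases}$$

The degree now takes four values. They are $2\beta<0.1$ on the $A_i$, then $0.2$ on the $S_i$, then $0.3$ on the $R_i$, and a value of at least $0.45$ on $B$.

Put $\gamma(\alpha)=\mathbf m_k(W_\alpha)$. When $\alpha_i=0$, both versions of $U_0$ are regular of the same degree. The weight between $x\in S_i$ and $y\notin S_i$ then depends neither on $x$ nor on the version. Split $t(F,W_\alpha)$ according to the set of nodes of $F$ placed in $S_i$. This shows that it depends on $U_0$ only through densities of subgraphs of $F$. So $\gamma$ is well defined. It is continuous on each closed orthant, and hence continuous. The block $B\times B$ gives (a).

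**Statistics of a matching graphon.** Let $W$ be any graphon with $\mathbf m_k(W)=\gamma(\alpha)$. By Lemma 2, its degrees have the same distribution as those of $W_\alpha$. The sets $A=\{d=2\beta\}$ and $S=\{d=0.2\}$ have indicators of bounded cost, and $|A|=1/30$. We attach three objects to a point $x\in A$, each depending only on its row.

First, let $\mu(x)=|\{y\in A:\Delta(x,y)=0\}|$. The statistic $1_A(x)1_A(y)\Delta(x,y)$ takes only the values $0$ and $4\beta$ on $W_\alpha$. By Lemma 2, $\mu$ has bounded cost on $A$.

Second, apply Lemma 2 to the pair $\bigl(1_A(x),\ 1_A(x)\int_SW(x,y)\,dy\bigr)$. It shows that $\beta^{-1}W(x,y)1_S(y)\,dy$ is a probability measure for almost every $x\in A$. Let $V_x$ be the graphon given by the kernel $W$ with this node distribution. For $F$ with $v$ nodes,

$$t(F,V_x)=\beta^{-v}\int\prod_{uu'\in\mathcal E_F}W(y_u,y_{u'})\prod_{u=1}^vW(x,y_u)1_S(y_u)\,dy.\tag{2}$$

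Hence the entries of $\mathbf m_{k_0}(V_x)$ have bounded cost.

Third, let

$$h_i(x)=\int\prod_{u=1}^rW(x,y_u)\prod_{uu'\in\mathcal E_{H_i}}W(y_u,y_{u'})\prod_{uu'\notin\mathcal E_{H_i}}\bigl(1-W(y_u,y_{u'})\bigr)\,dy.$$

This is a nonnegative statistic of cost $r$. It counts induced copies of $H_i$ in the neighborhood of $x$.

In $W_\alpha$, the neighborhood of $x\in A_j$ is $S_j\cup R_j$, with no edges between the two sets. A copy of $H_i$ there must lie in $R_j$, because $H_i$ is connected and $S_j$ is triangle-free. It uses each part of $R_j$ at most once, because the nodes of $H_i$ have distinct neighborhoods. Thus $h_i(x)>0$ if and only if $i=j$. Consequently, $W_\alpha$ satisfies

$$\int_Ah_i=\theta_i>0,\qquad \int_Ah_i(x)\Bigl[(\mu(x)-a_i)^2+\|\mathbf m_{k_0}(V_x)-\mathbf m_{k_0}(U_{\alpha_i})\|^2\Bigr]dx=0,\tag{3}$$

where $\theta_i$ does not depend on $\alpha$.

The tag enters each integrand only once, so both have cost $r+O(1)$. We choose $k_1$ so that this cost is at most $k-2$. Then (3) holds for $W$ as well.

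**Each tag addresses exactly one switch.** By (3), for each $i$ there is $x_i\in A$ with

$$\mu(x_i)=a_i,\qquad \mathbf m_{k_0}(V_{x_i})=\mathbf m_{k_0}(U_{\alpha_i}).$$

The set $A_i'=\{y\in A:\Delta(x_i,y)=0\}$ has mass $a_i$, and all three objects are constant on it. Since the $a_i$ are distinct, the sets $A_i'$ are disjoint. Their masses sum to $|A|$, so they partition $A$ up to a null set. For $j\ne i$ we have $\mu\ne a_i$ on $A_j'$, and (3) forces $h_i=0$ there. Therefore

$$\theta_i^{-1}\int1_A(x)\,h_i(x)\,t(C_L,V_x)\,dx=t(C_L,V_{x_i}).\tag{4}$$

**The functions $\psi_i$.** Choose continuous functions $\chi_A,\chi_S$ on $[0,1]$ as follows. The function $\chi_A$ equals $1$ on $[0,0.1]$ and $0$ on $[0.2,1]$. The function $\chi_S$ equals $1$ at $0.2$ and $0$ outside $(0.1,0.3)$.

Expand the left side of (4) using (2), and replace $1_A$ and $1_S$ by $\chi_A(d)$ and $\chi_S(d)$. This defines a function $\Psi_i$ on all of $\mathcal W$. Approximating $\chi_A$ and $\chi_S$ by polynomials shows that $\Psi_i$ is a uniform limit of linear combinations of homomorphism densities. It is therefore continuous.

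Put $\psi_i=\Psi_i-\frac12(4L)^{-L}$. Equation (4) and Lemma 3 give (S1), (S2) and (b). The $2^N$ versions of the model at $\alpha=0$ give (c). ∎

### B.2 Proof of Theorem 1

Lemmas 1 and 4 give $b_k\ge2^{\binom r2}/(2\,r!)$ for large $k$, where $r=k-k_1$. Since $M_k\sim2^{\binom k2}/k!$ and $\binom k2-\binom r2\le k_1k$, this is at least $2^{-Ck}M_k$. Increasing $C$ covers the remaining values of $k$.

For the upper bound, write $M=M_k$. For $j=0,\dots,M$, let $X_j\subset\mathbb R^M$ consist of the points whose coordinates are all at distance at least $1/(2M+2)$ from $j/(M+1)+\mathbb Z$. Each $X_j$ is a union of separated closed cubes. Each coordinate of a point excludes at most one $j$, so the sets $X_j$ cover $\mathbb R^M$. Rescale them so that the cubes have diameter at most $\epsilon/2$.

For each cube $Q$ that meets $\mathcal M_k$, choose a continuous graphon $W_Q$ whose moments are within $\epsilon/2$ of $Q$. For the finitely many such cubes of $X_j$, choose continuous functions $\phi_Q:\mathbb R^M\to[0,1]$ with disjoint supports and $\phi_Q=1$ on $Q$. Then

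$$D_j(\mathbf m)=\sum_Q\phi_Q(\mathbf m)\,W_Q$$

is a decoder with error at most $\epsilon$ on $X_j\cap\mathcal M_k$. ∎

These decoders are jointly continuous in $(\mathbf m,x,y)$, so neural networks approximate them uniformly.

## C Proof of Theorem 2

### C.1 Supporting Lemmas

A *multipartite block* is a graphon on a set divided into countably many parts and a remainder. It equals $0$ on pairs within a part and $1$ on all other pairs, so the remainder is a clique. Let $T_q$ be the block with $q$ equal parts and no remainder, and let $T_\infty\equiv1$.

All sequences in this appendix are nonnegative, nonincreasing and summable. Write $p_v(a)=\sum_ia_i^v$. The sequences with $p_1$ at most a given constant form a compact set under coordinatewise convergence. On this set $p_v$ is continuous for $v\ge2$, because $a_i\le p_1(a)/i$.

If $p_1(a)+p_1(b)\le1$, let $W(a,b)$ be the direct sum of copies of $T_4$ with masses $a_i$ and copies of $T_3$ with masses $b_i$. We write $P_4$ for the four-node path. The *paw* is a triangle with a pendant edge.

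**Lemma 5.**

- *(a) A graphon in which $P_4$ and the paw have induced density zero is a direct sum of multipartite blocks.*
- *(b) If $\mathbf m_4(W)=\mathbf m_4(W(a,b))$, then $W=W(\tilde a,\tilde b)$ in $\mathcal W$ for some $\tilde a,\tilde b$.*
- *(c) The vector $\mathbf m_k(W(a,b))$ is an injective linear function of $\frac34p_2(a)+\frac23p_2(b)$ and the numbers $p_v(a),p_v(b)$ with $3\le v\le k$.*

*Proof.* (a) A connected graph that is not complete multipartite contains an edge and a node adjacent to neither of its ends. Moving along a shortest path, we may take this node at distance two from the edge. This gives an induced $P_4$ or paw.

So graphs sampled from the graphon are almost surely disjoint unions of complete multipartite graphs. They also converge to the graphon almost surely [3]. Order the components by size, do the same for the parts of each component, and pass to a subsequence on which all relative sizes converge. The limit is a direct sum of multipartite blocks. Vanishing parts form the remainders, and vanishing components contribute no edges.

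(b) Part (a) applies to $W$. The integrals

$$\iint W(x,y)\bigl(d(x)-d(y)\bigr)^2,\qquad \iint W(x,y)\Bigl(c(x,y)-\tfrac12d(x)\Bigr)\Bigl(c(x,y)-\tfrac23d(x)\Bigr)$$

are determined by $\mathbf m_4$. They vanish for $W(a,b)$, and hence for $W$.

The first shows that every block with an edge is some $T_q$ with $2\le q\le\infty$. On the edges of such a block, $c/d=(q-2)/(q-1)$. This ratio never lies strictly between $1/2$ and $2/3$. The second integrand is therefore nonnegative, and its vanishing forces $q\in\{3,4\}$.

(c) Linearity follows from (1), and the first quantity is the edge density. For $v\ge3$, consider the $v$-node star and the same star with one added edge. The ratio of their homomorphism densities in $T_q$ is $(q-1)/(q-2)$, which differs for $q=3$ and $q=4$. These two densities thus determine $p_v(a)$ and $p_v(b)$. ∎

Fix $k\ge4$ and let $z=(k-3,k-4,\dots,1)$, padded with zeros when needed.

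**Lemma 6.** *If $p_v(a)=p_v(z)$ for $3\le v\le k$, then $a=z$.*

*Proof.* For $t>0$, let $J(t)=\#\{i:a_i>t\}-\#\{i:z_i>t\}$. The hypothesis says that $\int_0^\infty t^2P(t)J(t)\,dt=0$ for every polynomial $P$ of degree at most $k-3$.

The function $J$ is integer-valued and eventually zero. It has at most $k-3$ upward steps, each of size one. Every sign change from negative to positive uses a step from $0$ to $1$. Every sign change from positive to negative is followed by its own step from $-1$ to $0$. So $J$ has at most $k-3$ sign changes.

We can therefore choose $P\ne0$ with $PJ\ge0$. It follows that $J=0$ almost everywhere, and so $a=z$. ∎

### C.2 Proof of Theorem 2

**Step 1: A reduced problem.** Let $g(s,\tau)=(s^2+2\tau/s)/3$. This function is strictly convex in $s>0$. It is strictly increasing for $s\ge\tau^{1/3}$, and $g(\tau^{1/3},\tau)=\tau^{2/3}$.

For a nonzero sequence $u$, the identity $p_1^3-3p_1p_2+2p_3=6\sum_{i<j<l}u_iu_ju_l$ gives

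$$p_2(u)\le g\bigl(p_1(u),p_3(u)\bigr),\tag{5}$$

with equality if $u$ has at most two nonzero entries. Such a two-entry sequence with $p_1=s$ and $p_3=\tau$ exists whenever $\tau\le s^3\le4\tau$, and it depends continuously on $s$. Define

$$E(s,\tau)=\tfrac34\,g(s,\tau)+\tfrac23\,g(22-s,13^3),\qquad E_-(\tau)=E(\tau^{1/3},\tau),\qquad E_+(\tau)=E(9,\tau).$$

Direct calculation gives

$$E_-(216)=E_+(216)=\frac{1739}{12},\qquad E_-'(216)=\frac{365}{6912}<\frac1{18}=E_+'(216).$$

By strict convexity, $E(7,216)<1739/12$. Choose $\kappa$ strictly between the two slopes. For $\alpha\in[-1,1]$, put

$$\tau_\alpha=216+\omega\alpha,\qquad \ell_\alpha=\frac{1739}{12}+\kappa\omega\alpha-\omega^2.$$

We fix $\omega>0$ small enough that

$$E(7,\tau_\alpha)<\ell_\alpha<\max\{E_-(\tau_\alpha),E_+(\tau_\alpha)\}\quad\text{for all }\alpha,\tag{6}$$

$$E_-(\tau_1)<\ell_1,\qquad E_+(\tau_{-1})<\ell_{-1}.\tag{7}$$

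**Step 2: The targets.** We embed the reduced problem at a small scale $\delta$. Large components with masses near $z$ absorb the moments of order four and higher. Consider the system

$$\begin{aligned}
&p_v(a)=p_v(b)=p_v(z)\qquad(4\le v\le k),\\
&p_3(a)=p_3(z)+\delta^3\tau_\alpha,\qquad p_3(b)=p_3(z)+13^3\delta^3,\\
&\tfrac34p_2(a)+\tfrac23p_2(b)=\tfrac{17}{12}p_2(z)+\delta^2\ell_\alpha,\\
&p_1(a)+p_1(b)\le K:=2p_1(z)+22\delta+\delta^{3/2}.
\end{aligned}\tag{8}$$

By Lemma 5(c), the graphons $W(a/K,b/K)$ obtained from solutions of (8) have a common moment vector $\gamma(\alpha)$, which is affine in $\alpha$. Once solutions are known to exist, Lemma 5(b) and (c) show that every graphon with these moments arises in this way.

All estimates below are for $\delta\to0$, uniformly in $\alpha$ and the other parameters. We use that the Jacobian of $(p_4,\dots,p_k)$ at $z\in\mathbb R^{k-3}$ is a rescaled Vandermonde matrix, and so is invertible.

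**Step 3: Every target is realizable.** For $s\in[\tau_\alpha^{1/3},9]$, take two-entry sequences $u,w$ with

$$p_1(u)=s,\quad p_3(u)=\tau_\alpha,\qquad p_1(w)=22-s,\quad p_3(w)=13^3.$$

They exist because $\omega$ is small, $9^3<4\cdot216$ and $16^3<4\cdot13^3$.

We look for $a=(a',\delta\xi u)$ with $a'\in\mathbb R^{k-3}$ and $\xi\in[1/2,2]$. By the inverse function theorem, the first line of (8) determines $a'=z+O(\delta^4)$, with $\partial_\xi a'=O(\delta^4)$. The equation for $p_3(a)$ becomes $\xi^3\tau_\alpha+O(\delta)=\tau_\alpha$. It has a unique solution $\xi=1+O(\delta)$, which is continuous in $s$. Construct $b$ from $w$ in the same way.

The total mass is $2p_1(z)+22\delta+O(\delta^2)\le K$. Moreover,

$$\delta^{-2}\Bigl(\tfrac34p_2(a)+\tfrac23p_2(b)-\tfrac{17}{12}p_2(z)\Bigr)=E(s,\tau_\alpha)+o(1).$$

By (6) and the intermediate value theorem, some $s$ makes the left side equal to $\ell_\alpha$. So (8) has a solution with finitely many nonzero entries, and $\gamma(\alpha)$ is realized by an SBM.

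**Step 4: The solutions split into two classes.** Let $(a,b)$ be any solution of (8). Write $a=(a',\delta u)$ and $b=(b',\delta w)$, where $a'$ and $b'$ are the first $k-3$ entries. By compactness and Lemma 6, $a'\to z$ and $\delta u_1\to0$, uniformly over all solutions.

The first line of (8) then gives $\|a'-z\|=O(p_4(\delta u))=o(p_3(\delta u))$. The second line gives $p_3(\delta u)=O(\delta^3)$. Since $p_4\le p_3^{4/3}$, it follows that $\|a'-z\|=O(\delta^4)$. The same holds for $b$. Hence

$$\begin{gathered}
p_3(u)=\tau_\alpha+o(1),\qquad p_3(w)=13^3+o(1),\\
\tfrac34p_2(u)+\tfrac23p_2(w)=\ell_\alpha+o(1),\qquad p_1(u)+p_1(w)\le22+o(1).
\end{gathered}$$

Since $p_2(u)\ge p_3(u)^{2/3}$, there is a unique $s\ge p_3(u)^{1/3}$ with $g(s,p_3(u))=p_2(u)$. It depends continuously on $a$. By (5), $s\le p_1(u)$, and so

$$p_3(w)^{1/3}\le p_1(w)\le22-s+o(1).$$

Applying (5) to $w$, we obtain

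$$\tau_\alpha^{1/3}-o(1)\le s\le9+o(1),\qquad \ell_\alpha\le E(s,\tau_\alpha)+o(1).\tag{9}$$

Now fix $\delta$ sufficiently small. By (6) and (9), no solution has $s=7$. For $\alpha=1$, convexity together with (6) and (7) gives $E(\cdot,\tau_1)<\ell_1$ on $[\tau_1^{1/3},7]$, so every solution has $s>7$. For $\alpha=-1$, the same argument on $[7,9]$ shows that every solution has $s<7$.

**Step 5: Conclusion.** The solutions $(\alpha,a,b)$ form a compact set, which is the union of the compact sets $\{s<7\}$ and $\{s>7\}$. The map $(a,b)\mapsto W(a/K,b/K)$ is continuous by (1). It is injective, because the graphon determines $p_v(a)$ and $p_v(b)$ for all $v\ge3$.

The two sets therefore have disjoint compact images in $\mathcal W$. Choose a continuous $\psi$ that equals $-1$ on the first image and $1$ on the second. Then $(\gamma,\psi)$ is a switchboard of size one. Let $\rho$ be as in Lemma 1.

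It remains to move the segment into the interior. Choose an SBM $Z$ with $\mathbf m_k(Z)$ in the interior of $\mathcal M_k$. Replace each graphon by its direct sum with $Z$, with masses $1-\zeta$ and $\zeta$. By (1), this acts on the moments by the affine map

$$m_F\ \mapsto\ (1-\zeta)^v\,m_F+\zeta^v\,t'(F,Z),$$

where $v$ is the number of nodes of $F$. Varying $\mathbf m_k(Z)$ shows that the image of $\mathcal M_k$ lies in its interior.

For small $\zeta>0$, the image $\tilde\gamma$ of $\gamma$ is within $\rho/2$ of $\gamma$, so $(\tilde\gamma,\psi)$ is again a switchboard. It is a segment in the interior of $\mathcal M_k$ whose endpoints are realized by SBMs $W_0,W_1$. Along a continuous path that tracks it within $\epsilon=\rho/2$, the function $\psi$ would change sign without vanishing. This is impossible. ∎

## D Proof of Proposition 1

Take $k$ disjoint cliques with distinct positive masses of total less than $1/2$. By the implicit function theorem, the first mass $\theta$ can vary over an interval $I$ while the others adjust to keep $p_2,\dots,p_k$ fixed. All these graphons have the same moment vector $\mathbf m$. Let $W_{\theta,s}$ be obtained by joining a set of formerly isolated nodes, of small mass $s>0$, completely to the first clique.

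Suppose that $\mathbf m_k(W)=\mathbf m_k(W_{\theta,s})$. Then $W$ has no induced $P_4$, paw or $C_4$. By Lemma 5(a), it is a direct sum of blocks, each consisting of a clique of mass $y_i\ge0$ joined to an independent set of mass $s_i\ge0$.

For $v=3,4,5$, the induced density of $K_v$ minus an edge is $\sum_is_i^2y_i^{v-2}$. Hence

$$\sum_is_i^2y_i=s^2\theta,\qquad \sum_is_i^2y_i(y_i-\theta)^2=0.$$

So some block has $y_i=\theta$ and $s_i\le s$. The integral operator of $W$ therefore has an eigenvalue in $[\theta,\theta+s]$.

Suppose that finitely many decoders $D_j$ form an exact ensemble. For each $\theta\in I$, one of them is exact at $\mathbf m_k(W_{\theta,s})$ along a sequence $s\to0$. Its outputs converge to $D_j(\mathbf m)$. Under convergence in $\mathcal W$, every nonzero limit of eigenvalues is an eigenvalue of the limit [3, 4]. Thus every $\theta\in I$ is an eigenvalue of one of the graphons $D_j(\mathbf m)$. This is impossible, since each of them has a countable spectrum. ∎

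## E Proof of Theorem 3

Consider a switchboard whose targets have positive entries, with $\rho$ as in Lemma 1. On the compact image of $\gamma$, the weights lie between two positive constants. So there is $\Lambda>0$, independent of $\alpha$, such that $\mathcal L_{\gamma(\alpha)}(W)\le\Lambda$ implies $\|\mathbf m_k(W)-\gamma(\alpha)\|\le\rho$.

For a target $\gamma(\alpha)$ and a pattern $\sigma\in\{-1,1\}^N$, let

$$\Omega_\sigma=\{W:\ \mathcal L_{\gamma(\alpha)}(W)\le\Lambda,\ \ \sigma_i\psi_i(W)\ge0\text{ for all }i\}.$$

No $\psi_i$ vanishes on these compact sets, so they partition the sublevel set. Suppose that $\Omega_\sigma$ contains a graphon of loss less than $\Lambda$, but none of loss zero. Then a minimizer of the loss over $\Omega_\sigma$ lies in the interior of $\Omega_\sigma$, and it is a spurious local minimum.

For $k\ge4$, use the switchboard $(\tilde\gamma,\psi)$ from Appendix C. Its targets are interior points of $\mathcal M_k$, so their entries are positive. Consider the set of $\alpha$ for which $\tilde\gamma(\alpha)$ is realized by a graphon with $\psi\le0$. It is closed, contains $-1$, and does not contain $1$. Let $\alpha_0$ be its maximum, and take $\alpha$ slightly larger than $\alpha_0$. The graphon that realizes $\tilde\gamma(\alpha_0)$ with $\psi\le0$ has loss less than $\Lambda$. No graphon in $\Omega_{-1}$ has loss zero, so $\Omega_{-1}$ contains a spurious local minimum.

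For large $k$, use the switchboard of Lemma 4 and the target $\gamma(s,\dots,s)$ with small $s>0$. By property (c), every $\Omega_\sigma$ contains a graphon of loss less than $\Lambda$. By property (b), only the all-positive pattern contains a graphon of loss zero. Each of the other $2^N-1$ sets therefore contains a spurious local minimum. ∎
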